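\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cr}{\mathcal{C}}
\DeclareMathOperator{\minsp}{minsp}
\DeclareMathOperator{\diag}{diag}

\title[New Q-Newton's method and saddle points]{New Q-Newton's method and saddle points: optimal smoothness, critical manifolds, and a quartic counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong et al.\ proved that New Q-Newton's method, applied to a $C^3$ function with random hyperparameters and a random initial point, does not converge to a non-degenerate saddle point. They asked whether $C^2$ is enough, and whether non-degeneracy can be dropped. We strengthen their theorem and settle both questions.

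A locally Lipschitz Hessian suffices. Only countably many values of the hyperparameters need to be excluded, and for real analytic functions a fixed choice works. Convergence to a non-degenerate critical point is always quadratic. These results extend to Morse--Bott manifolds of critical points under a non-resonance condition, which holds automatically for a suitable choice of the regularisation. With this choice and Backtracking line search, on a Morse--Bott function with compact sublevels, almost every run converges quadratically to a local minimum.

Both questions, as posed, have negative answers. Avoidance fails in the class $C^{2,\beta}$ for every $\beta<1$. Moreover, a quartic polynomial in three variables has an isolated generalised saddle point which attracts an open set for all values of the hyperparameters.
\end{abstract}

\maketitle

\section{Introduction}

Newton's method is fast, but it is attracted to saddle points as readily as to minima. To correct this, Truong, To, Nguyen, Nguyen, Nguyen and Helmy \cite{source} introduced New Q-Newton's method. It shifts the Hessian by a small multiple of the identity, and then reverses the Newton step along the negative eigenspaces.

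Their main theorem concerns convergent runs on a $C^3$ function. The limit is a critical point. For random hyperparameters and a random initial point, it is not a non-degenerate saddle point. Non-degenerate minima attract nearby points quadratically, and at other non-degenerate limits the rate is at least linear. Two questions are left open in \cite[Section 4.3]{source}. Is $C^2$ enough? Are saddle points with a singular Hessian also avoided?

We first fix notation. Let $f:\R^m\to\R$ be $C^2$, let $\Cr$ be its set of critical points, and put
\[
g=\nabla f,\qquad H=\nabla^2f,\qquad r=\|g\|.
\]
We say that $f$ is $C^{2,\beta}$ if $H$ is locally $\beta$-H\"older. Thus $C^{2,1}$ means that $H$ is locally Lipschitz. A {\bf generalised saddle point} is a critical point at which $H$ has a negative eigenvalue. For a symmetric matrix $A$, we write $|A|=(A^2)^{1/2}$, and $\minsp(A)$ is the smallest eigenvalue of $|A|$.

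We use the general form of the method from \cite[Section 4.3]{source}. Let $h:[0,\infty)\to[0,\infty)$ be locally Lipschitz, differentiable at $0$, and zero exactly at $0$. The basic choice in \cite{source} is $h(t)=t^{1+\alpha}$ with $\alpha>0$. Put
\[
A(x,\delta)=H(x)+\delta\,h(r(x))\,Id,\qquad w(x,\delta)=|A(x,\delta)|^{-1}g(x).
\]
The update is $x\mapsto x-w(x,\delta(x))$, where $\delta(x)$ is selected from a list $\delta_0,\dots,\delta_m$ as in Algorithm \ref{alg}. The selection involves a threshold $\kappa\ge0$. The rule of \cite{source} is $\kappa=0$, and a positive threshold was introduced in \cite{T2}.

A critical point $p$ is {\bf Morse--Bott} if, near $p$, the set $\Cr$ is a $C^1$ submanifold with $T_p\Cr=\ker H(p)$. We call $p$ {\bf non-resonant} if it is Morse--Bott and there is $c>0$ such that
\begin{equation}\label{NR}
\minsp\big(A(x,\delta(x))\big)\ge c\,r(x)\qquad\text{for all }x\notin\Cr\text{ near }p.
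\end{equation}
Our main result is the following.

\begin{theorem}\label{Main}
Let $f:\R^m\to\R$ be a $C^{2,1}$ function. There is a countable set $E\subset\R$, depending only on $f$ and $h$, such that the sequences $\{x_n\}$ constructed by Algorithm \ref{alg} have the following properties.

1) If $\{x_n\}$ converges, then its limit is a critical point.

2) Assume that $\delta_0,\dots,\delta_m\notin E$. (If $\kappa=0$, then $\delta_0\notin E$ is enough.) There is a set $\mathcal A$ of Lebesgue measure $0$ such that, if $x_0\notin\mathcal A$ and $\{x_n\}$ converges to a non-resonant critical point, then this point is a local minimum.

3) If $\{x_n\}$ converges to a non-resonant critical point $x_\infty$, whether a minimum or not, then $\|x_{n+1}-x_\infty\|=O(\|x_n-x_\infty\|^2)$.

4) If $p$ is a non-resonant local minimum and $x_0$ is close enough to $p$, then $\{x_n\}$ converges to a local minimum near $p$. The limit is $p$ if $H(p)$ is invertible.

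5) If $f$ is real analytic and $h(t)=t^{1+\alpha}$ with $\alpha>0$ irrational, then one can take $E=\{0\}$.

6) A Morse--Bott critical point $p$ is non-resonant in each of these cases:
\begin{itemize}
\item[a)] $H(p)$ is invertible;
\item[b)] $\kappa>0$ and $h'(0)>0$, for example $h(t)=t$;
\item[c)] $\kappa=0$, $f$ is $C^3$, and $\delta_0h'(0)$ is not a principal curvature of $\Cr$ at $p$ with respect to any unit normal vector.
\end{itemize}
\end{theorem}

Case a) alone already contains the theorem of \cite{source}. In case b), every Morse--Bott point is covered, and a line search gives a global result.

\begin{corollary}\label{Cor}
Let $f$ be a $C^{2,1}$ function all of whose critical points are Morse--Bott. Take $h(t)=t$, $\kappa>0$ and $\delta_0,\dots,\delta_m\notin E$. Replace the update by $x_{n+1}=x_n-\gamma_nw_n$, where $w_n=w(x_n,\delta(x_n))$ and $\gamma_n$ is the largest $\gamma\in\{1,\frac13,\frac19,\dots\}$ with
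\[
f(x_n-\gamma w_n)\le f(x_n)-\tfrac{\gamma}{3}\langle g(x_n),w_n\rangle .
\]
Then for almost every $x_0$, either $\|x_n\|\to\infty$, or $\{x_n\}$ converges quadratically to a local minimum. If $f$ has compact sublevels, the first case does not occur.
\end{corollary}

The next theorem answers the two questions of \cite{source}. It shows that the Morse--Bott condition cannot simply be omitted, and that $C^{2,1}$ is optimal on the H\"older scale.

\begin{theorem}\label{Sharp}
Let $\alpha>0$ and $h(t)=t^{1+\alpha}$.

1) The origin is an isolated critical point and a generalised saddle point of
\[
f(x,y,z)=x^3+y^4-5xy^3-25x^3y-24(z+x^2-y^2)^2 .
\]
For {\bf every} choice of $\delta_0,\dots,\delta_3$ and $\kappa$, Algorithm \ref{alg} converges to the origin from a non-empty open set of initial points.

2) For every $0<\beta<1$ there is a $C^{2,\beta}$ function $f:\R^2\to\R$ with the following property. For {\bf almost every} $\delta_0\in\R$, Algorithm \ref{alg} converges to a non-degenerate saddle point of $f$ from a non-empty open set of initial points.
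\end{theorem}

{\bf New contribution in this paper:} The earlier proofs apply the stable manifold theorem to the update map, which has to be $C^1$ near the saddle point. In Theorem \ref{Main} this map can be discontinuous in every neighbourhood of the saddle point. We show instead that an orbit which stays near a non-resonant point converges doubly exponentially fast. This speed outweighs both the expansion of the map and the number of possible selections of the $\delta_j$. In Theorem \ref{Sharp}, the step in the negative direction still pushes away from the saddle point, but third order terms cancel its effect.

{\bf The role of the hyperparameters:} The set $E$ is needed only to ensure that preimages of null sets are null. It cannot be dispensed with for general smooth functions, see Remark \ref{RemE}. By part 5), the fixed choice $\alpha=\sqrt2$, $\delta_j=j+1$ works for all real analytic functions at once.

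\medskip
\begin{algorithm}[H]
\SetAlgoLined
Given: distinct reals $\delta_0,\dots,\delta_m$, the function $h$, and $0\le\kappa\le\frac12\min_{i\ne j}|\delta_i-\delta_j|$\;
Initialization: $x_0\in\R^m$\;
\For{$n=0,1,2,\dots$}{
\eIf{$g(x_n)=0$}{$x_{n+1}:=x_n$}{
$\delta(x_n):=$ the first $\delta_j$ for which $A(x_n,\delta_j)$ is invertible and $\minsp(A(x_n,\delta_j))\ge\kappa\,h(r(x_n))$\\
$x_{n+1}:=x_n-w(x_n,\delta(x_n))$}
}
\caption{New Q-Newton's method \cite{source,T2}}\label{alg}
\end{algorithm}
\medskip

\begin{remark}
Each eigenvalue of $H(x)$ disqualifies at most one $\delta_j$, so $\delta(x)$ is well defined. If $pr_{A,\pm}$ are the projections to the positive and negative eigenspaces of $A$, then $|A|^{-1}=(pr_{A,+}-pr_{A,-})A^{-1}$. This is the form of the step used in \cite{source}.
\end{remark}

The paper is organised as follows. Section 2 reviews related work. Section 3 proves Theorem \ref{Main} and Corollary \ref{Cor}. Section 4 proves Theorem \ref{Sharp} and lists what remains open.

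\section{Overview of the literature}

\subsection{Brief review of New Q-Newton's method and related methods}

The absolute value of the Hessian is used in the saddle-free Newton method of \cite{dauphin}. Paternain, Mokhtari and Ribeiro \cite{PMR} showed that, near a non-degenerate saddle point, such a step roughly doubles the component of the gradient in the negative eigenspace. We track the same quantity.

Truong \cite{T1} introduced random hyperparameters in order to control preimages of null sets, using that the step is a rational function of $\delta$. He suggested there that weaker assumptions on the $\delta_j$ might suffice. Lemma \ref{Luzin} refines his argument. The threshold $\kappa$ and the line search are also due to him \cite{T2,T3}. The closest predecessor of Corollary \ref{Cor} is \cite[Theorem 1.2]{T2}, which gives the same alternative for $C^3$ Morse functions. The avoidance theorems for general cost functions in \cite{T2,T3} assume an invertible Hessian at the limit. A different variant, designed for systems of equations, avoids certain generalised saddle points at which the residual is non-zero \cite{T4}.

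Cubic regularisation \cite{NP} and the perturbed method of Simpson and Becker \cite{SB} reach second order critical points. They do so by steps along negative curvature which do not shrink with the gradient. New Q-Newton's method takes no such step, and their analyses do not apply to it.

\subsection{Brief review of saddle avoidance and non-isolated critical points}

The standard scheme is to show that a local stable set is null and then to pull it back. It was used for gradient descent in \cite{lee,PP}, and was extended by Mu\c{s}at and Boumal to a line search method and to non-autonomous iterations \cite{MB1,MB2}. For gradient descent with a small step it covers $C^2$ functions with Lipschitz gradient, and all generalised saddle points. Theorem \ref{Sharp} shows that neither feature carries over to New Q-Newton's method.

Regularising by a multiple of $\|g\|$ gives quadratic convergence to non-isolated minima of convex functions under an error bound \cite{LFQY}. Rebjock and Boumal \cite{RB} study fast convergence of second order methods to Morse--Bott minima. Estimates like those of Lemma \ref{Geom} are familiar from that literature. The capture argument in the proof of Corollary \ref{Cor} is that of Absil, Mahony and Andrews \cite{AMA}.

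\section{Main results: proofs, and an application to Morse--Bott functions}

In this section $f$ is $C^{2,1}$. We write $w(x)=w(x,\delta(x))$ for $x\notin\Cr$. On $\Cr$ we put $w(x)=0$ and $\delta(x)=\delta_0$. The algorithm iterates the Borel map $F(x)=x-w(x)$.

\subsection{The dynamics near a non-resonant critical point}

Let $p$ be a Morse--Bott point and $d=\dim\ker H(p)$. Choose $\mu>0$ such that the non-zero eigenvalues of $H(p)$ have modulus larger than $2\mu$. For $x$ near $p$, exactly $d$ eigenvalues of $H(x)$ lie in $(-\mu,\mu)$. We call them small, and denote their spectral projection by $\Pi(x)$. Let $P(x)$ be the spectral projection for the eigenvalues below $-\mu$. By the resolvent integral formula \cite{kato}, $P$ is Lipschitz near $p$.

For $q\in\Cr$ near $p$ we have $T_q\Cr\subset\ker H(q)$, and equality follows by counting dimensions. The constants below are uniform near $p$, and remain valid when the neighbourhood is shrunk.

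\begin{lemma}\label{Geom}
Let $x$ be near $p$, and let $q$ be a point of $\Cr$ nearest to $x$. Then, with $r=r(x)$,
\[
\|x-q\|=O(r),\qquad \Pi(x)g(x)=O(r^2),\qquad f(x)-f(p)=O(r^2).
\]
Moreover, $p$ is a local minimum if and only if $P(p)=0$.
\end{lemma}

\begin{proof}
The vector $x-q$ is orthogonal to $\ker H(q)$, so $\|H(q)(x-q)\|\ge\mu\|x-q\|$. Since $g(x)=H(q)(x-q)+O(\|x-q\|^2)$, the first estimate follows.

The small eigenvalues of $H(q)$ vanish, so those of $H(x)$ are $O(r)$. Applying $\Pi(x)$ to $g(x)=H(x)(x-q)+O(r^2)$ gives the second estimate.

Finally, $f$ is constant on $\Cr$ near $p$, and hence
\[
f(x)=f(p)+\tfrac12\langle H(q)(x-q),x-q\rangle+O(\|x-q\|^3).
\]
This gives the third estimate, and shows that $p$ is a local minimum if $P(p)=0$. The converse is clear.
\end{proof}

Define $U(x)=P(x)g(x)$ and $R(x)=U(F(x))-2U(x)$.

\begin{lemma}\label{Est}
Let $p$ be non-resonant. There is $C\ge1$ such that, for $x,x'$ near $p$:

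1) $\|w(x)\|\le Cr(x)$, $\ \|g(F(x))-2U(x)\|\le Cr(x)^2$ and $\|R(x)\|\le Cr(x)^2$.

2) If $\delta(x)=\delta(x')$, then $\|F(x)-F(x')\|\le C\|x-x'\|$ and
\[
\|R(x)-R(x')\|\le C\,(r(x)+r(x'))\,\|x-x'\|.
\]
\end{lemma}

\begin{proof}
We omit the argument $x$, write $A=A(x,\delta(x))$, and use primes for values at $x'$. Note that $A-H=O(r)\,Id$. Part 1) is trivial on $\Cr$, so assume for the moment that $r>0$.

The matrix $|A|^{-1}$ commutes with $\Pi$. It is bounded on $\ker\Pi$, and by \eqref{NR} it is $O(1/r)$ on the range of $\Pi$. Lemma \ref{Geom} therefore gives $w=O(r)$. By Taylor's formula,
\[
g(F(x))=g-Aw+O(r^2)=2\,pr_{A,-}\,g+O(r^2)=2Pg+O(r^2).
\]
The last equality holds because $pr_{A,-}=P+pr_{A,-}\Pi$.

Now let $\delta(x)=\delta(x')$. If $\|x-x'\|\ge\min(r,r')$, then both $r$ and $r'$ are $O(\|x-x'\|)$, and hence so is $w-w'$. Otherwise $\|x-x'\|<r$ and $0<r'=O(r)$, and we use the identity
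\[
|A|(w-w')=(g-g')-(|A|-|A'|)w'.
\]
Here $g-g'=A(x-x')+O(r\|x-x'\|)$. Also, the map $A\mapsto|A|$ is $1$-Lipschitz in the Frobenius norm. Indeed, for orthonormal eigenbases $e_i$ of $A$ and $e_j'$ of $A'$, we have
\[
|\langle e_i,(|A|-|A'|)e_j'\rangle|=\big||\lambda_i|-|\lambda_j'|\big|\,|\langle e_i,e_j'\rangle|\le|\langle e_i,(A-A')e_j'\rangle|.
\]
Since $A-A'=O(\|x-x'\|)$, we obtain from \eqref{NR} that
\[
w-w'=|A|^{-1}A(x-x')+|A|^{-1}O(r\|x-x'\|)=O(\|x-x'\|).
\]

It remains to treat $R$. From $PAw=-Pg$ we get
\[
R=\big(P(F(x))-P\big)\,g(F(x))+P\Big(\int_0^1\big(H-H(x-sw)\big)\,ds\Big)w+\delta(x)h(r)\,Pw .
\]
Each of the three terms is a product of two factors which are $O(r)$ and are Lipschitz on each set $\{\delta(\cdot)=\delta_j\}$. Both estimates for $R$ follow.
\end{proof}

\begin{lemma}\label{Local}
Let $p$ be non-resonant. Let $B$ be an open ball with centre $p$ and sufficiently small radius $\rho$, and let $W$ be the set of points whose whole forward orbit lies in $B$.

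1) Every orbit starting in $W$ converges quadratically to a critical point.

2) If $P(p)\ne0$, then $W$ has Lebesgue measure $0$.

3) If $P(p)=0$, then $W$ is a neighbourhood of $p$.
\end{lemma}

\begin{proof}
Let $C$ be as in Lemma \ref{Est}, and assume that $Cr\le1/8$ on $B$.

1) For an orbit in $B$, put $r_n=r(x_n)$ and $a_n=\|U(x_n)\|$. Then
\[
|r_{n+1}-2a_n|\le Cr_n^2,\qquad |a_{n+1}-2a_n|\le Cr_n^2 .
\]
Suppose that $a_n>r_n/2$ for some $n$. Then $Cr_n^2<a_n/2$, so $a_{n+1}>\frac32a_n$ and $r_{n+1}<\frac52a_n$. In particular $a_{n+1}>r_{n+1}/2$. By induction the sequence $\{a_n\}$ is unbounded, which is impossible.

Hence $a_n\le r_n/2$ for all $n$. It follows that $r_{n+1}/2\le r_{n+1}-a_{n+1}\le2Cr_n^2$, and so
\begin{equation}\label{fast}
r_{n+1}\le4Cr_n^2\le r_n/2,\qquad r_n\le2^{1-2^n}r_0 .
\end{equation}
Since $\|x_{n+1}-x_n\|\le Cr_n$, the orbit converges to some $x_\infty\in\Cr$, and
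\[
\|x_{n+1}-x_\infty\|\le2Cr_{n+1}\le8C^2r_n^2=O(\|x_n-x_\infty\|^2).
\]

2) Let $e$ be an eigenvector of $H(p)$ with a negative eigenvalue. On $B$ we have
\[
U(x)-U(x')=P(p)H(p)(x-x')+O(\rho\|x-x'\|).
\]
Thus, for small $\rho$, we have $\|U(x)-U(x')\|\ge\mu\|x-x'\|$ whenever $x-x'$ is parallel to $e$.

Let $x_0,x_0'\in W$ lie on a line parallel to $e$, and suppose that $\delta(x_n)=\delta(x_n')$ for all $n<N$. As in the Lyapunov--Perron method, we write
\[
U(x_0)=2^{-N}U(x_N)-\sum_{n<N}2^{-n-1}R(x_n),
\]
and likewise for $x_0'$. By Lemma \ref{Est}, $\|x_n-x_n'\|\le C^n\|x_0-x_0'\|$ for $n\le N$. Subtracting the two identities and using \eqref{fast}, we find
\[
\mu\|x_0-x_0'\|\le C_1 2^{-2^N}+C_1\rho\Big(\sum_{n\ge0}C^n2^{-2^n}\Big)\|x_0-x_0'\|,
\]
where $C_1$ does not depend on $N$ or $\rho$. The series converges. For small $\rho$ we conclude that $\|x_0-x_0'\|\le(2C_1/\mu)2^{-2^N}$.

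There are at most $(m+1)^N$ possibilities for $(\delta(x_0),\dots,\delta(x_{N-1}))$. So the intersection of $W$ with the line is covered by $(m+1)^N$ intervals of length $(2C_1/\mu)2^{-2^N}$. Letting $N\to\infty$, we see that it has length $0$. Since $W$ is a Borel set, Fubini's theorem finishes the proof.

3) Here $U=0$ on $B$, so $r(F(x))\le Cr(x)^2\le r(x)/2$. As long as an orbit remains in $B$, its steps have total length at most $2Cr(x_0)$. Hence $x_0\in W$ whenever $\|x_0-p\|+2Cr(x_0)<\rho$.
\end{proof}

\subsection{Preimages of sets of measure zero}

Fix $\gamma>0$. The map $F_{\delta,\gamma}(x)=x-\gamma w(x,\delta)$ is defined and locally Lipschitz on the open set of those $x\notin\Cr$ for which $A(x,\delta)$ is invertible. Let $Z_\delta$ be the Borel set of those $x\notin\Cr$ at which $F_{\delta,\gamma}$ is undefined or does not have an invertible derivative.

\begin{lemma}\label{Luzin}
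1) The set $E_\gamma$ of all $\delta$ for which $Z_\delta$ has positive measure is countable.

2) If $\delta\notin E_\gamma$, then preimages of null sets under $F_{\delta,\gamma}$ are null.

3) If $f$ is real analytic, $\Cr\neq\emptyset$, and $h(t)=t^\tau$ with $\tau>1$ irrational, then $E_\gamma\subset\{0\}$.
\end{lemma}

\begin{proof}
1) Put $k=h\circ r$. By Rademacher's theorem, $H$ and $k$ are differentiable at almost every $x\notin\Cr$. Fix such an $x$, and an orthonormal eigenbasis $e_i$ of $H(x)$ with eigenvalues $\lambda_i$.

Put $X=\delta k(x)$ and assume that $A=H+X\,Id$ is invertible. Let $\sigma_i$ be the sign of $\lambda_i+X$, and let $\Sigma=\sum_i\sigma_ie_ie_i^T$ be the sign of the matrix $A$, so that $w=\Sigma A^{-1}g$. The divided difference formula for the derivative of a matrix function \cite[Chapter V]{bhatia} gives, in a direction $\xi$,
\[
\partial_\xi\Sigma=\sum_{\sigma_i\ne\sigma_j}\frac{\sigma_i-\sigma_j}{\lambda_i-\lambda_j}\,\langle(\partial_\xi H)e_j,e_i\rangle\,e_ie_j^T .
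\]
The scalar part of $\partial_\xi A$ does not contribute, because $e_i\perp e_j$. Consequently
\begin{equation}\label{Dw}
\partial_\xi w=(\partial_\xi\Sigma)A^{-1}g+\Sigma A^{-1}H\xi-\Sigma A^{-1}\Big(\partial_\xi H+X\frac{\partial_\xi k}{k}Id\Big)A^{-1}g .
\end{equation}

Now freeze the signs $\sigma=(\sigma_i)$ and regard $X$ as an indeterminate. The right side of \eqref{Dw} defines a matrix $L(X)$. It tends to $0$ as $X\to\infty$, and $\det(H+X\,Id)^2L(X)$ is polynomial in $X$. Therefore
\[
Q_{x,\sigma}(X)=\det(H+X\,Id)^{2m}\det\big(Id-\gamma L(X)\big)
\]
is a monic polynomial of degree $2m^2$.

As $\delta$ varies, at most $m+1$ sign patterns occur. If $x\in Z_\delta$, then $\delta k(x)$ is a root of $\det(H+X\,Id)$ or of one of the corresponding $Q_{x,\sigma}$. Since $k(x)>0$, almost every $x$ lies in at most $N_m=m+2m^2(m+1)$ of the sets $Z_\delta$. For each ball $B$ and each finite set $S\subset\R$, integration gives
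\[
\sum_{\delta\in S}\mathrm{vol}(Z_\delta\cap B)\le N_m\,\mathrm{vol}(B).
\]
So only countably many of the sets $Z_\delta\cap B$ have positive measure. Countably many balls cover $\R^m$, and 1) follows.

2) If $\mathcal N$ is a null Borel set, the area formula \cite{EG} shows that the integral of $|\det DF_{\delta,\gamma}|$ over $F_{\delta,\gamma}^{-1}(\mathcal N)$ is $0$. The integrand is positive almost everywhere, so this preimage is null.

3) Let $\delta\ne0$ and $p\in\Cr$. By polar coordinates, it suffices to show that each ray $x(t)=p+tv$, $t>0$, meets $Z_\delta$ in a set of length $0$. We may assume that the analytic function $r(x(t))^2$ is not identically zero. Let $(t_0,t_1)$ be a component of $\{t>0:r(x(t))>0\}$. Since $p\in\Cr$, we have $r(x(t_0))=0$ even if $t_0=0$. The function $X(t)=\delta r(x(t))^\tau$ is analytic on $(t_0,t_1)$, and
\[
X(t)\sim c\,(t-t_0)^{j\tau}\quad\text{as }t\downarrow t_0,
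\]
for some $c\neq0$ and some integer $j\ge1$.

Let $\sum_ib_i(t)X^i$ be a monic polynomial whose coefficients are meromorphic on $\R$. Each non-zero term $b_i(t)X(t)^i$ has order at $t_0$ in $\mathbb Z+ij\tau$. These orders are pairwise distinct because $\tau$ is irrational. Hence $\sum_ib_i(t)X(t)^i$ is not identically zero, and it has only countably many zeros in $(t_0,t_1)$.

By Rellich's theorem \cite[Chapter II, \S6]{kato}, the eigenvalues and an orthonormal eigenbasis of $H(x(t))$ can be chosen analytic in $t\in\R$. If a sign pattern $\sigma$ occurs for some $t$, then $\lambda_i-\lambda_j$ is not identically zero whenever $\sigma_i\ne\sigma_j$. Also $\partial_\xi k/k=\tau\langle Hg,\xi\rangle/r^2$. Thus $Q_{x(t),\sigma}$ has meromorphic coefficients, and so does $\det(H(x(t))+X\,Id)$. By the previous paragraph, the ray meets $Z_\delta$ in a countable set.
\end{proof}

\subsection{Proof of the main theorem}

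\begin{proof}[Proof of Theorem \ref{Main}]
If $\Cr=\emptyset$, only part 1) has content and we put $E=\emptyset$. Otherwise, let $E$ be the union of the sets $E_\gamma$ over $\gamma=1,\frac13,\frac19,\dots$

1) We have $g(x_n)=|A(x_n,\delta(x_n))|(x_n-x_{n+1})$. The matrices are bounded, so $g(x_n)\to0$. This is the argument of \cite{source}.

2) The map $F$ is the identity on $\Cr$, and elsewhere it agrees at each point with one of the maps $F_{\delta_j,1}$. If $\kappa=0$, it agrees with $F_{\delta_0,1}$ outside $\Cr\cup Z_{\delta_0}$. In both cases, Lemma \ref{Luzin} shows that preimages of null sets under $F$ are null.

By Lemma \ref{Geom}, a non-resonant point $p$ which is not a local minimum has $P(p)\neq0$. Cover all such points by countably many balls $B_i$ from Lemma \ref{Local}, with corresponding null sets $W_i$. An orbit converging to such a point eventually stays in some $B_i$. Its initial point therefore belongs to the null set
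\[
\mathcal A=\bigcup_{i}\bigcup_{n\ge0}F^{-n}(W_i).
\]

3) Apply part 1) of Lemma \ref{Local}, with $p=x_\infty$, to a tail of the sequence.

4) Combine parts 1) and 3) of Lemma \ref{Local}. All critical points near $p$ have the value $f(p)$, so they are local minima. If $H(p)$ is invertible, $p$ is the only one.

5) This is part 3) of Lemma \ref{Luzin}.

6) In case a), $A(x,\delta(x))\to H(p)$ as $x\to p$. In case b), the selection rule gives $\minsp(A(x,\delta(x)))\ge\kappa h(r)\ge\frac12\kappa h'(0)r$ near $p$.

Consider case c). Near $p$, the manifold $\Cr$ lies in the zero set of $(Id-\Pi(p))g$, which is a $C^2$ manifold of the same dimension. So $\Cr$ is $C^2$, and it has a continuous second fundamental form $II$.

Let $x\notin\Cr$ and $q$ be as in Lemma \ref{Geom}. Then $H(x)=H(q)+D^3f(q)[x-q]+o(r)$. By first order perturbation theory, the small eigenvalues of $H(x)$ agree up to $o(r)$ with the eigenvalues of the form $v\mapsto D^3f(q)[x-q,v,v]$ on $T_q\Cr$. Differentiating the identity $g=0$ twice along a curve in $\Cr$ gives
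\[
D^3f(q)[x-q,v,v]=-\langle II_q(v,v),H(q)(x-q)\rangle .
\]
Moreover $H(q)(x-q)=(r+o(r))\nu$ for a unit normal vector $\nu$ at $q$. Hence the corresponding eigenvalues of $A(x,\delta_0)$ are
\[
\big(\delta_0h'(0)-k_i(q,\nu)\big)\,r+o(r),
\]
where the $k_i(q,\nu)$ are the principal curvatures. By the assumption, continuity, and compactness of the unit normal sphere, these have modulus at least $cr$ near $p$. The other eigenvalues are bounded away from $0$. Thus $\delta(x)=\delta_0$ and \eqref{NR} holds.
\end{proof}

\subsection{Global convergence for Morse--Bott functions}

\begin{proof}[Proof of Corollary \ref{Cor}]
All critical points are non-resonant, by part 6b) of Theorem \ref{Main}. Outside $\Cr$ we have $\langle g,w\rangle\ge r^2/\|A\|>0$, so the line search terminates.

Suppose that $\|x_n\|$ does not tend to $\infty$, and let $p$ be a cluster point. Then $\Delta_n=f(x_n)-f(p)$ decreases to $0$. If $p\notin\Cr$, then $A$ and $A^{-1}$ are bounded near $p$. By Taylor's formula, the accepted step sizes are bounded below there. Each visit near $p$ then lowers $f$ by a fixed amount, which is impossible. Hence $p\in\Cr$.

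Near $p$ we have $w=O(r)$ and $\langle g,w\rangle\ge cr^2$. Also
\[
\langle Hw,w\rangle\le\langle|A|w,w\rangle+O(r^3)=\langle g,w\rangle+O(r^3).
\]
Therefore $f(x-w)-f(x)\le-\frac12\langle g,w\rangle+O(r^3)$, and the step $\gamma=1$ is accepted near $p$.

For $x_n$ near $p$, this and Lemma \ref{Geom} give $\Delta_n-\Delta_{n+1}\ge\frac c3r(x_n)^2$ and $\Delta_n=O(r(x_n)^2)$. Consequently
\[
\|x_{n+1}-x_n\|\le Cr(x_n)\le C'\big(\sqrt{\Delta_n}-\sqrt{\Delta_{n+1}}\big).
\]
Sum this inequality from an index at which $\|x_n-p\|+C'\sqrt{\Delta_n}$ is small. It shows that the sequence eventually stays in any given ball about $p$. So $x_n\to p$, and a tail of the sequence is an orbit of $F$. By Lemma \ref{Local}, the rate is quadratic.

At each non-critical point, the update agrees with one of the countably many maps $F_{\delta_j,3^{-l}}$. By Lemma \ref{Luzin}, it pulls back null sets to null sets. Hence almost no orbit meets the sets $W_i$ from the proof of Theorem \ref{Main}, and $p$ is a local minimum for almost every $x_0$. The last assertion follows from $f(x_n)\le f(x_0)$.
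\end{proof}

\section{Counterexamples and Conclusions}

In this section $h(t)=t^{1+\alpha}$.

\subsection{A quartic polynomial with an attracting generalised saddle point}

We blow up the origin with suitable weights. In the new coordinates, the iteration is close to a planar map with a superattracting fixed point.

\begin{proof}[Proof of part 1) of Theorem \ref{Sharp}]
Write $f=\phi-24u^2$, where
\[
\phi=x^3+y^4-5xy^3-25x^3y,\qquad u=z+x^2-y^2 .
\]
Put $\bar\nu=(2x,-2y)$ and $\nu=\nabla u=(\bar\nu,1)$. Then
\[
g=(\nabla\phi,0)-48u\nu,\qquad H=\begin{pmatrix}S&0\\0&0\end{pmatrix}-48\nu\nu^T,
\]
where $S=\nabla^2\phi-96u\diag(1,-1)$. In particular $H(0)=\diag(0,0,-48)$.

At a critical point, $u$ and the two derivatives
\[
\phi_x=3x^2-5y^3-75x^2y,\qquad\phi_y=4y^3-15xy^2-25x^3
\]
vanish. The equation $\phi_y=0$ forces $y=O(|x|)$. Near the origin, $\phi_x=0$ then forces $x=0$. So the origin is an isolated critical point.

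For $x>0$ we use the coordinates $(x,\theta,t)$ defined by $y=\theta x$ and $u=tx^2$. Put
\[
\Lambda=5\theta-2\theta^2-16t,\qquad\omega=\frac{8\theta^3-15\theta^2+25}{12\Lambda}.
\]
We keep $(\theta,t)$ in a compact neighbourhood of $(1,0)$ on which $\Lambda\ge2$, and let $x\to0$. All estimates are uniform in $(\theta,t)$ and in $\delta$ from a bounded set. We have
\[
S_{11}=6x+O(x^2),\qquad S_{12}=-15(\theta^2+5)x^2,\qquad S_{22}=-6\Lambda x^2 .
\]
Since $g=O(x^2)$, we have $A=H+\epsilon\,Id$ with $\epsilon=o(x^2)$.

{\bf Step 1: the Newton step.} Let $\epsilon'=\epsilon/(1-\epsilon/48)$. The system $Av=g$, for $v=(\bar v,v_3)$, is equivalent to
\[
(S+\epsilon\,Id+\epsilon'\bar\nu\bar\nu^T)\,\bar v=\nabla\phi+\epsilon'u\bar\nu,\qquad 48(\langle\nu,v\rangle-u)=\epsilon v_3 .
\]
The $2\times2$ matrix here is the Schur complement of the entry $A_{33}=\epsilon-48<0$. Its determinant is $-36\Lambda x^3+o(x^3)<0$. Hence $A$ is invertible and has exactly one positive eigenvalue. Cramer's rule, followed by the second equation, gives
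\[
v_1=\tfrac12x+o(x),\quad v_2=-\omega x+o(x),\quad v_3=O(x^2),\quad\langle\nu,v\rangle=u+o(x^2).
\]

{\bf Step 2: the reflection.} Let $\lambda$ be the positive eigenvalue of $A$, with unit eigenvector $e=(e_1,e_2,e_3)$. We have $\lambda\ge A_{11}\ge5x$. Also $\lambda=O(x)$, since $A=H(0)+O(x)$.

The third row of $Ae=\lambda e$ reads $48\langle\nu,e\rangle=(\epsilon-\lambda)e_3$. It gives first $e_3=O(x)$, and then $\langle\nu,e\rangle=O(x^2)$. The second row gives $\lambda e_2=O(x^2)$, so $e_2=O(x)$. Since $w=2\langle e,v\rangle e-v$, we obtain
\[
w_1=\tfrac12x+o(x),\qquad w_2=\omega x+o(x),\qquad\langle\nu,w\rangle=-u+o(x^2).
\]

{\bf Step 3: the limit map.} As $u$ is quadratic, its value at the next iterate is
\[
u-\langle\nu,w\rangle+w_1^2-w_2^2=\big(2t+\tfrac14-\omega^2\big)x^2+o(x^2).
\]
So the next iterate has coordinates
\begin{equation}\label{limitmap}
x^+=\tfrac12x+o(x),\qquad(\theta^+,t^+)=T(\theta,t)+o(1),
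\end{equation}
where
\[
T(\theta,t)=(2\theta-2\omega,\ 8t+1-4\omega^2).
\]
At $(1,0)$ we have $\omega=\frac12$, $\partial_\theta\omega=-\frac13$ and $\partial_t\omega=\frac83$. Thus $T(1,0)=(1,0)$, and
\[
DT(1,0)=\frac43\begin{pmatrix}2&-4\\1&-2\end{pmatrix},\qquad DT(1,0)^2=0 .
\]

In the norm $\|\xi\|+4\|DT(1,0)\xi\|$ on $\R^2$, this matrix has operator norm at most $1/4$. Hence $T$ maps a small open ball $K$ about $(1,0)$, taken in this norm, into the concentric ball of half the radius. By \eqref{limitmap}, for small $\eta>0$ the open set
\[
\{0<x<\eta,\ (\theta,t)\in K\}
\]
is mapped into itself, with $x^+\le\frac23x$. Every orbit starting in it converges to the origin.
\end{proof}

\begin{remark}
The proof allows $\delta$ to change arbitrarily within a bounded set at each step. So it also applies to Random New Q-Newton's method of \cite{source}, when $\delta$ is drawn from a bounded set. Line search does not help either. On the invariant set, a full step lowers $f$ by $\frac78x^3+o(x^3)$, while $\langle g,w\rangle=\frac32x^3+o(x^3)$. For small $\eta$, the full step therefore passes Armijo's test with any constant up to $1/2$. Thus the example also applies to New Q-Newton's method Backtracking of \cite{T2}.
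\end{remark}

\subsection{H\"older continuous Hessians}

A cubic perturbation can make the derivative of the update map vanish at a given point, for a given $\delta$. The difficulty is to treat almost all $\delta$ with one function. We arrange that the position of the $n$-th iterate determines $\delta$ very precisely, and we tune the perturbation at that position to this value.

\begin{proof}[Proof of part 2) of Theorem \ref{Sharp}]
We first fix $R\ge1$ and treat $\delta_0\in[-R,R]$. Put $b=1+\beta$ and
\[
\phi(x)=x^2+|x|^{2+\beta},\qquad f_0(x,y)=\phi(x)-\tfrac12y^2 .
\]
For small $x>0$, the update for $f_0$ with parameter $\delta$ sends $(x,0)$ to $(G(x,\delta),0)$, where
\[
G(x,\delta)=x-\frac{\phi'(x)}{\phi''(x)+\delta\phi'(x)^{1+\alpha}} .
\]
Let $a=\beta(2+\beta)/2$. As $x\downarrow0$, uniformly in $|\delta|\le R$,
\begin{equation}\label{G}
G\sim ax^b,\qquad\partial_xG\sim ab\,x^\beta,\qquad\partial_\delta G\sim2^\alpha x^{2+\alpha}.
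\end{equation}
So for small $x$, the function $G$ increases in both variables, and $\partial_\delta G(x,\cdot)$ varies by a factor of at most $2$.

We will choose a large $N$, with $N(1-\beta)\ge6$, and then a small $s>0$. Put $s_n=s^{b^n}$. Constants $C$ do not depend on $N$, $s$ or $n$.

{\bf Step 1: a tree of squares.} Suppose that $c_0=s$ and $c_{n+1}=G(c_n,\eta_n)$, with arbitrary $\eta_n\in[-R,R]$. By \eqref{G}, $|\log c_{n+1}-b\log c_n|\le C$, so $|\log c_n-b^n\log s|\le Cb^n/\beta$. For small $s$ this gives
\begin{equation}\label{range}
s_n^{1+\beta/4}\le c_n\le s_n^{1-\beta/4}.
\end{equation}
These ranges are disjoint for different $n$, since $b(1-\beta/4)>1+\beta/4$.

Let $\mathcal P_0=\{[-R,R]\}$. For $n\ge1$, let $\mathcal P_n$ be the dyadic partition of $[-R,R]$ into closed intervals of equal length $d_n\in[s_n^N,2s_n^N)$. These partitions are nested. Put $c_{[-R,R]}=s$. For $J\in\mathcal P_n$ with parent $\hat J\in\mathcal P_{n-1}$, define $c_J$ and $\ell_J$ by
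\[
I_J=G(c_{\hat J},J)=[c_J-\ell_J,\,c_J+\ell_J].
\]
All points of $I_J$ lie in the range \eqref{range}. Since $c_{\hat J}\ge s_n$, it follows from \eqref{G} that
\begin{equation}\label{ell}
s_n^{N+3+\alpha}\le\ell_J\le s_n^N .
\end{equation}

By induction and the monotonicity of $G$, the intervals $I_J$ of one level have disjoint interiors and are ordered like the intervals $J$. Hence all the squares $Q_J=I_J\times[-\ell_J,\ell_J]$ have disjoint interiors. Let $Q_J'$ be the open square with the same centre $z_J=(c_J,0)$ and half side $(1-s_n)\ell_J$.

{\bf Step 2: tuning a cubic on each square.} For $J\in\mathcal P_n$, $n\ge1$, choose $\delta_J\in J$ and put
\[
P_J(x,y)=\tfrac16u_J(x-c_J)^3+\tfrac12v_J(x-c_J)y^2 .
\]
Let $F_J(z,\delta)=z-w(z,\delta)$ be the update map of $f_0+P_J$. The $2$-jet of $P_J$ at $z_J$ vanishes, so
\[
F_J(z_J,\delta)=(G(c_J,\delta),0)\qquad\text{for all }|\delta|\le R .
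\]

We have $A(z_J,\delta_J)=\diag(p,-q)$, with $p$ close to $2$ and $q$ close to $1$. At the point $(c_J,y)$, the off-diagonal entry of $A$ is $v_Jy$. By the divided difference formula, that of $|A|^{-1}$ is $v_Jy\,(p^{-1}-q^{-1})/(p+q)+o(y)$. Using also the symmetry $y\mapsto-y$, we get
\[
D_zF_J(z_J,\delta_J)=\diag\Big(\partial_xG(c_J,\delta_J)+\frac{u_J\phi'(c_J)}{p^2},\ \ 1+\frac1q+\frac{v_J\phi'(c_J)(p-q)}{pq(p+q)}\Big).
\]
We choose $u_J$ and $v_J$ so that this matrix is zero. Then $|u_J|,|v_J|\le C/c_J\le Cs_n^{-2}$.

On $Q_J\times[-R,R]$, the matrix $A$ stays close to $\diag(2,-1)$, where $A\mapsto|A|^{-1}$ is smooth. On $Q_J$, the gradient of $f_0+P_J$ has norm at least $s_n^2$, and its derivatives of order at most $4$ are bounded by $Cs_n^{-4}$. By the chain rule, the second derivatives of $F_J$ in $(z,\delta)$ are bounded by $Cs_n^{-M}$, with an exponent $M$ independent of $N$, $s$ and $J$. Consequently $\|D_zF_J\|\le Cs_n^{N-M}$ on $Q_J\times J$, and
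\[
\|F_J(z,\delta)-(G(c_J,\delta),0)\|\le Cs_n^{2N-M}\qquad(z\in Q_J,\ \delta\in J).
\]

Since $b<2$, we can fix $N$ so large that $2N-M>b(N+4+\alpha)$. For small $s$, \eqref{ell} then gives
\begin{equation}\label{contract}
\|F_J(z,\delta)-(G(c_J,\delta),0)\|<s_{n+1}\ell_{J'}
\end{equation}
for all $z\in Q_J$, $\delta\in J$ and $J'\in\mathcal P_{n+1}$.

{\bf Step 3: the function.} Let $\chi_n$ be a smooth function supported in $(-1,1)$, equal to $1$ on $[-1+s_n,1-s_n]$, with $|\chi_n^{(k)}|\le Cs_n^{-k}$ for $k\le3$. Define
\[
\psi_J=P_J\,\chi_n\Big(\frac{x-c_J}{\ell_J}\Big)\chi_n\Big(\frac y{\ell_J}\Big),\qquad f_R=f_0+\sum_{n\ge1}\sum_{J\in\mathcal P_n}\psi_J .
\]
For $k\le3$ we have $\|D^k\psi_J\|_\infty\le Cs_n^{-5}\ell_J^{3-k}$. By interpolation,
\[
\|\psi_J\|_{C^{2,\beta}}\le Cs_n^{-5}\ell_J^{1-\beta}\le Cs_n .
\]
The supports are disjoint, so the sum over $\mathcal P_n$ also has norm at most $Cs_n$. Hence the series converges in $C^{2,\beta}$. Each term vanishes near the origin. The origin is therefore a critical point of $f_R$ with Hessian $\diag(2,-1)$.

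On $Q_J'$ we have $f_R=f_0+P_J$. Close enough to the origin the algorithm selects $\delta_0$, whatever the value of $\kappa$. So for $J\in\mathcal P_n$ with $n$ large, its update on $Q_J'$ is $F_J(\cdot,\delta_0)$.

{\bf Step 4: the trapped orbits.} The set of $\delta\in[-R,R]$ within distance $2s_nd_n$ of an endpoint of an interval of $\mathcal P_n$ has measure at most $8Rs_n$. This is summable in $n$. By the Borel--Cantelli lemma, for almost every $\delta_0\in[-R,R]$ and all large $n$, the number $\delta_0$ lies in an interval $J_n\in\mathcal P_n$ at distance at least $2s_nd_n$ from its endpoints.

Since $\partial_\delta G(c_{J_n},\cdot)$ varies by a factor of at most $2$, the point $G(c_{J_n},\delta_0)$ lies in $I_{J_{n+1}}$, at distance at least $2s_{n+1}\ell_{J_{n+1}}$ from its endpoints. By \eqref{contract}, the algorithm maps $Q_{J_n}'$ into $Q_{J_{n+1}}'$ for all large $n$. Every orbit starting in one of these open squares converges to the origin.

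Finally, carry out the construction for $R=1,2,\dots$, each time inside the unit disc. Let $\zeta$ be a smooth function equal to $1$ on the unit disc and supported in the disc of radius $2$. The locally finite sum $f(x,y)=\sum_{R\ge1}(\zeta f_R)(x-5R,y)$ has the required property for almost every $\delta_0\in\R$.
\end{proof}

\begin{remark}\label{RemE}
The set $E$ in Theorem \ref{Main} can be forced to contain any given countable set $\{\eta_1,\eta_2,\dots\}$, even for smooth $f$. Take $m=1$ and $\kappa=0$. On a short closed interval about each integer $k\ge1$, let $g>0$ solve
\[
g'+\eta_kg^{1+\alpha}=g/x,\qquad g(k)=1.
\]
Extend $g$ smoothly to $\R$ with $g(x)=-x$ near $0$, and let $f'=g$. If $\delta_0=\eta_k$, then $w(x)=x$ on the $k$-th interval. This whole interval is sent in one step to the non-degenerate maximum $0$.
\end{remark}

\subsection{Conclusions and Future work}

New Q-Newton's method avoids non-degenerate saddle points as soon as the Hessian is locally Lipschitz, and no H\"older exponent below $1$ is enough. It does not avoid all generalised saddle points, even for polynomials. With $h(t)=t$ and a positive threshold, it avoids all Morse--Bott saddle points and keeps its quadratic rate at non-isolated Morse--Bott minima.

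{\bf Open questions:} For $h(t)=t^{1+\alpha}$, part 6c) of Theorem \ref{Main} covers only critical manifolds with no vanishing principal curvature, such as round hyperspheres. We do not know whether this choice of $h$ avoids all Morse--Bott saddle points. We also do not know whether part 1) of Theorem \ref{Sharp} has a real analytic analogue in two variables. Finally, the construction in part 2) uses $1+\beta<2$ in an essential way, and it does not decide the case of log-Lipschitz Hessians.

\end{document}
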